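\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\GG{\mathbb{G}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\begin{document}

\title{On Approximation Schemes for the Optimal Lipschitz Bound of Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear program of Zou, Balan and Singh, and the semidefinite programs that followed it, can exceed the optimal Lipschitz bound of a convolutional neural network (CNN) by an arbitrary factor. In this paper the optimal bound itself is approximated. For a piecewise linear CNN of size $s$ on $d$-dimensional signals, with fixed depth, receptive field and number of input channels, a bound within a factor $1+\epsilon$ of the optimum is computed in time $(s/\epsilon)^{O(\epsilon^{-d/2})}$. This is polynomial in the width and independent of the image size. For smooth CNN's, with a small additive error allowed, the exponent $d/2$ drops to $(d-1)/2$. Under the Exponential Time Hypothesis, both exponents are optimal in every dimension. The algorithms rest on a sharp inequality between the global Lipschitz bound and the bound for perturbations confined to a window, which also holds for continuous signals.
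\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} stability of a convolutional neural network (CNN) is commonly measured by a Lipschitz bound, a number that dominates the energy of every output variation divided by the energy of the input variation that caused it. Scattering networks have Lipschitz bound $1$ by design \cite{Mallat}. For trained networks the bound has to be computed, most simply by multiplying the bounds of the layers \cite{Szegedy}. Zou, Balan and Singh \cite[Theorem III.1]{ZBS} unified the two cases with a linear program that allows merge operations and outputs from hidden layers. Their theorem is one-sided. For the AlexNet it gives a Lipschitz constant of $2.51\times10^3$, whereas the largest local constant found in their experiments is $1.44$.

Later estimates take the interaction between layers into account \cite{VS,CP}. Prominent among them is the semidefinite program LipSDP \cite{LipSDP}, which has been adapted to convolutional layers \cite{PGA} and continues to be accelerated \cite{FLIP}. These methods use the weights and the possible slopes of the nonlinearities, but not which combinations of slopes an input can produce. Accordingly, the approximation ratios proved in \cite{WPJ} for one hidden layer compare them with a formal constant in which all combinations are allowed. Relative to the true constant their error is unbounded (Section \ref{subsec:saw}).

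The true constant of a piecewise linear network can be found by mixed-integer programming \cite{JD}, by branch and bound \cite{Spl}, or by listing the linear regions. Listing takes time exponential in the input dimension, which for a CNN is the number of pixels. Froese, Grillo, Hertrich and Stargalla \cite{FGHS} show that for general networks this is essentially unavoidable under the Exponential Time Hypothesis (ETH), even if any multiplicative error is tolerated. Progress must therefore use the convolutional structure. The closest attempt that we know is due to Sulehman and Mu \cite{SM}, who cut a CNN into spatial blocks. Their estimate grows with the number of blocks, and they leave guarantees of tightness open.

We replace the one-sided estimate $L\le U$ of the optimal bound $L$ by
\[ L\le U\le(1+\epsilon)L , \]
and we determine the cost of computing such a $U$.
\begin{itemize}
\item Perturbations in a cube that is $n$ receptive fields wide determine $L$ up to the sharp factor $\cos^{-2d}(\pi/(2n+2))$, whatever the depth, the width and the nonlinearities (Theorem \ref{thm:window}).
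\item For fixed depth, receptive field and number of input channels, $L$ has a polynomial-time approximation scheme. The degree of the polynomial is $O(\epsilon^{-d/2})$ for piecewise linear networks and $O(\epsilon^{-(d-1)/2})$ for smooth ones (Theorem \ref{thm:main}).
\item Under ETH neither exponent can be lowered (Theorem \ref{thm:eth}).
\end{itemize}
To our knowledge, these are the first approximation schemes for the true Lipschitz constant of a CNN whose cost does not depend on the image size.

Several of our tools are borrowed. Localizing the norm of a band operator is a known technique \cite{CTWY,HLS}, and local patches are used to compute spectra in \cite{CCL,HMT}. Our averaging over windows is a form of the IMS formula \cite{CFKS}; optimized trigonometric windows appear in \cite{CCL}. Combining shifted windows with dynamic programming goes back to \cite{HM,Baker}, and deriving the optimality of such schemes from short probabilistically checkable proofs goes back to Marx \cite{Marx}. The difficulty specific to our lower bound is that a few isolated violations of a constraint hardly move the top eigenvalue of a lattice operator when $d\ge3$. We need a construction in which violations meet a constant fraction of the lattice lines.

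Throughout, $\norm{\cdot}$ denotes a Euclidean norm, an $L^2$ norm summed over channels, or the induced operator norm. The Fourier transform has kernel $e^{-2\pi i\omega\cdot x}$, and $e_1,\dots,e_d$ are the coordinate vectors.

Section \ref{sec:def} describes the networks. Section \ref{sec:results} states the results, and Section \ref{sec:examples} discusses examples. The proofs are in the appendices.

\section{Defining the networks}\label{sec:def}

\subsection{Layers and receptive fields}

Signals are real vector-valued functions on $\GG=\RR^d$ or $\GG=\ZZ^d$; a complex channel counts as two real ones. The input $f$ has finite energy and $a$ channels. An $M$-layer CNN computes
\begin{equation}\label{eq:net}
h_1=f,\qquad h_{m+1}(x)=\mu_m\big((T_m*h_m)(x)\big)\quad(m<M),\qquad \Phi(f)=(\Psi_m*h_m)_{m=1}^M .
\end{equation}
Here $T_m$ and $\Psi_m$ are matrices of filters with bounded Fourier transforms, and $\mu_m$ is a map between Euclidean spaces that is Lipschitz on the values that occur. The map $\mu_m$ contains the nonlinearities and the three merge operations of \cite{ZBS}: sums, $p$-norms and products. On $\RR^d$ we require $\mu_m(0)=0$. On $\ZZ^d$ the filters are finitely supported and $\mu_m(0)$ is arbitrary, since only differences of outputs will be measured.

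Dilations are allowed provided that all paths from the input to a given node accumulate the same dilation $D$. On $\RR^d$ they can then be removed. Write the signal at the node as $h^\circ\circ D$ and use $g*(h^\circ\circ D)=(g^\circ*h^\circ)\circ D$, where $\hat g^\circ(\omega)=\hat g(D^t\omega)$. The signals $h^\circ$ satisfy (\ref{eq:net}) with rescaled filters, and the factor $\abs{\det D}^{-1/2}$ is absorbed in $\Psi_m$. On $\ZZ^d$ we leave subsampled values at their original positions, so that each channel is retained only on a sublattice determined by its accumulated stride.

The \emph{optimal Lipschitz bound} is the square of the Lipschitz constant,
\begin{equation}\label{eq:L}
L=\sup_{f\ne\tilde f}\frac{\Vert\Phi(f)-\Phi(\tilde f)\Vert^2}{\Vert f-\tilde f\Vert^2}<\infty .
\end{equation}

For $r>0$, an integer if $\GG=\ZZ^d$, divide $\GG$ into the \emph{cells} $C_k=\GG\cap r(k+[0,1)^d)$, $k\in\ZZ^d$. We say that $\Phi$ has \emph{range} $r$ if its output splits into orthogonal blocks $\Phi_k(f)$, $k\in\ZZ^d$, such that $\Phi_k(f)$ depends only on the restriction $f_k$ of $f$ to the cells indexed by $k+\{0,1\}^d$. This holds whenever the receptive field of each output sample lies in a cube of side $r$: assign the sample to the cell that contains the lowest corner of this cube. In particular, every CNN with compactly supported filters has finite range.

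\subsection{Two classes of discrete networks}

For the algorithms we take $\GG=\ZZ^d$ and rational parameters. The \emph{size} $s\ge2$ is the number of bits that describe the filters and the maps $\mu_m$. We let $r$ be a common multiple of the accumulated strides that bounds the receptive fields, as determined by the supports of the filters. Then $\Phi_k(f)=\varphi(f_k)$ for a single map $\varphi$. For fixed $r$ and $d$, this map is an ordinary feed-forward network of depth $M$ and size polynomial in $s$.

The CNN is \emph{piecewise linear} if every component of every $\mu_m$ is a sum, a $1$-norm or an $\infty$-norm of continuous piecewise linear functions of single coordinates. This covers ReLU with biases, the absolute value, average pooling, and max pooling as modeled in \cite{ZBS}.

The CNN is \emph{$\kappa$-smooth}, for an integer $\kappa\ge2$, if three conditions hold. First, every component of every $\mu_m$ is a sum or a product of $C^1$ piecewise polynomial functions of single coordinates, given by their full lists of coefficients. Second, the inputs, also in (\ref{eq:L}), take values in $[0,1]^a$. Third, on such inputs the Jacobian $D\varphi$ has norm at most $\kappa$ and is $\kappa$-Lipschitz.

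\section{Calculating the optimal Lipschitz bound}\label{sec:results}

A \emph{window of order $n$} is the union of the cells indexed by a translate of $\{1,\dots,n\}^d$. Let $L_n$ be the supremum (\ref{eq:L}) restricted to the pairs for which $f-\tilde f$ is supported in a window of order $n$.

\begin{theorem}\label{thm:window}
Let $\Phi$ be a CNN of range $r$ on $\RR^d$ or $\ZZ^d$. For every $n\ge1$,
\begin{equation}\label{eq:window}
L_n\le L\le\frac{L_n}{\cos^{2d}\big(\frac{\pi}{2n+2}\big)} .
\end{equation}
The same holds if the inputs take values in $[0,1]^a$. The constant is the best possible for all $n$, $d$ and $r$.
\end{theorem}

The inequality is proved in Appendix \ref{app:window}, and its sharpness in Section \ref{subsec:avg}. The relative error is of order $n^{-2}$, although the proportion of cells on the boundary of a window is of order $n^{-1}$. This accounts for the factor $1/2$ in the exponents of our main result.

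\begin{theorem}\label{thm:main}
Fix $d$, $M$, $a$ and $r$, and let $1/\epsilon$ be a positive integer.
\begin{enumerate}
\item[(i)] Given a piecewise linear CNN of size $s$, one can compute a rational number $U$ with
\[ L\le U\le(1+\epsilon)L \]
in deterministic time $(s/\epsilon)^{O(\epsilon^{-d/2})}$.
\item[(ii)] Given $\kappa$ and a $\kappa$-smooth CNN of size $s$, one can compute a rational number $U$ with
\[ L\le U\le(1+\epsilon)L+1/\kappa \]
in deterministic time $(s\kappa/\epsilon)^{O(\epsilon^{-(d-1)/2})}$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:main} contains the proof. In (i), linear programs find the activation patterns that inputs can produce near one window, and an eigenvalue is computed for each pattern. In (ii), the additive error can be reduced at will by increasing $\kappa$, and for $d=1$ the running time is polynomial in $s$, $\kappa$ and $1/\epsilon$. The number of hidden channels is unrestricted in both parts.

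We use ETH in the following form, equivalent to the usual one by \cite{IPZ}: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in deterministic time $2^{o(m)}$.

\begin{theorem}\label{thm:eth}
Assume ETH. For every $d\ge1$, Theorem \ref{thm:main}(i) becomes false if $d/2$ is replaced by a smaller constant. For every $d\ge2$, Theorem \ref{thm:main}(ii) becomes false if $(d-1)/2$ is replaced by a smaller constant. Both statements hold already for $r=2$, $M\le4$ and $a\le13d$, and the first holds for ReLU networks.
\end{theorem}

The proof is in Appendix \ref{app:eth}, and it shows why the exponents differ. A ReLU network can have its largest slope on an exponentially thin set of inputs, so that one pixel can carry many bits of information. (The hard instances use weights with $O(\epsilon^{-1/2})$ bits.) In a smooth network only logarithmically many bits of each pixel matter.

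For filters of unbounded support, such as band-limited wavelets, the quadratic rate of Theorem \ref{thm:window} survives in additive form. Suppose that the Fourier transform of each matrix filter $T$ in (\ref{eq:net}) has bounded weak derivatives up to order two. Choose $b(T)$ and $\rho(T)$ such that
\begin{equation}\label{eq:moments}
\Vert\partial_u^j\hat T(\omega)\Vert\le b(T)\,(2\pi\rho(T))^j,\qquad j=0,1,2,
\end{equation}
for all unit vectors $u$ and almost all $\omega$. For an integrable filter with a finite second moment, one may take $b=\int\norm{T(x)}dx$ and $\rho^2=b^{-1}\int\abs{x}^2\norm{T(x)}dx$.

\begin{proposition}\label{prop:tails}
Let $\GG=\RR^d$, let $\mu_m$ be $\lambda_m$-Lipschitz, and assume (\ref{eq:moments}). Let $L(R)$ be the supremum (\ref{eq:L}) over the pairs whose difference is supported in a cube of side $R$. Then
\[ \sqrt{L(R)}\le\sqrt L\le\sqrt{L(R)}+\frac{\pi^2dK}{2R^2}, \]
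where $K=(\sum_mK_m^2)^{1/2}$ and
\[ K_m=b(\Psi_m)\Big(\rho(\Psi_m)+\sum_{l<m}\rho(T_l)\Big)^2\prod_{l<m}\lambda_l\,b(T_l). \]
\end{proposition}

We prove this in Appendix \ref{app:tails}.

\begin{remark}
Consider a finite image, and keep the output samples whose receptive fields lie inside it. The resulting map has optimal bound at most $L$. Its optimal bound is at least $L_n$ once the image contains a window of order $n+2$. Hence the number $U$ of Theorem \ref{thm:main} is valid for all image sizes, and it has the stated accuracy for all images with sides at least a constant times $r\epsilon^{-1/2}$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{An averaging filter}\label{subsec:avg}

Let $\Phi(f)(x)=2^{-d}\sum_{e\in\{0,1\}^d}f(x+re)$. This network has range $r$, and $L=1$. Identify $L^2(\GG)$ with $\ell^2(\ZZ^d)\otimes L^2(C_0)$. The compression of $\Phi^*\Phi$ to a window of order $n$ is $A_n^{\otimes d}\otimes I$, where $A_n$ is the $n\times n$ tridiagonal matrix with $1/2$ on the diagonal and $1/4$ next to it. The largest eigenvalue of $A_n$ is $\frac12(1+\cos\frac{\pi}{n+1})=\cos^2\frac{\pi}{2n+2}$. Thus the second inequality in (\ref{eq:window}) is an equality.

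\subsection{A network with unreachable activation patterns}\label{subsec:saw}

Write $t_+=\max\{t,0\}$ and consider
\[ \Phi(f)(x)=\sum_{j=0}^{2W-1}(-1)^j\,(f(x)-j)_+ , \]
a ReLU network with one hidden layer of $2W$ channels. Its slopes alternate between $0$ and $1$, so $L=1$. If the biases are permuted so that the $W$ positive terms switch on first, the slope reaches $W$. Consequently, every valid estimate that uses only the filters and the range of slopes of the nonlinearity is at least $W^2$. This applies to the linear program of \cite{ZBS}, to the bounds of \cite{CP,LipSDP,PGA}, and to the formal constant of \cite{WPJ}, all in squared form. Theorem \ref{thm:main}(i) returns at most $1+\epsilon$, in time polynomial in $W$.

\subsection{Image networks}

For $d=2$, Theorem \ref{thm:window} shows that the Lipschitz constant $\sqrt L$ is at most twice the constant for perturbations of a single cell. The factor falls below $1.18$ for $n=3$ and below $1.03$ for $n=10$. This applies to the convolutional parts of the AlexNet and the GoogleNet studied in \cite{ZBS}. We do not claim that Theorem \ref{thm:main} is practical for those networks, since the implied constant in the exponent of (i) is proportional to $Mar^d$.

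\section{Conclusion}

The optimal Lipschitz bound of a CNN is determined by localized perturbations, with a sharp quadratic error. For discrete networks of fixed depth, range and number of input channels, this gives polynomial-time bounds of any prescribed accuracy, and the exponent governing the dependence on the accuracy is optimal under ETH. For continuous signals we obtain localization but no algorithm. Networks that merge branches with different accumulated dilations are not covered. These two cases remain open.

\appendices

\section{Proof of Theorem \ref{thm:window}}\label{app:window}

We begin with the linear case.

\begin{lemma}\label{lem:matrix}
Let $A=(A_{kl})_{k,l\in\ZZ^d}$ be a real positive semidefinite matrix with finitely many nonzero entries, such that $A_{kl}=0$ when $\abs{k-l}_\infty\ge2$. Suppose that each principal submatrix indexed by a translate of $\{1,\dots,n\}^d$ has norm at most $\lambda$. Then $\norm{A}\cos^{2d}\frac{\pi}{2n+2}\le\lambda$.
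\end{lemma}

\begin{proof}
Put $c=\cos\frac{\pi}{n+1}$. Let $w(j)=\sqrt{2/(n+1)}\sin\frac{\pi j}{n+1}$ for $1\le j\le n$, and $w(j)=0$ otherwise. Then $\sum_jw(j)^2=1$. Since $w(j-1)+w(j+1)=2cw(j)$ for $1\le j\le n$, we also have $\sum_jw(j)w(j+1)=c$.

For $t\in\ell^2(\ZZ^d)$ and $j\in\ZZ^d$ set $t^{(j)}_k=t_k\prod_iw(k_i-j_i)$. Each $t^{(j)}$ is supported in a translate of $\{1,\dots,n\}^d$, so, with $0^0=1$,
\begin{equation}\label{eq:ims}
\sum_{k,l}c^{\abs{k-l}_1}A_{kl}t_kt_l=\sum_j\langle At^{(j)},t^{(j)}\rangle\le\lambda\sum_j\Vert t^{(j)}\Vert^2=\lambda\norm{t}^2 .
\end{equation}
Let $\xi_1,\dots,\xi_d$ be independent random signs with mean $c$, and put $t^\xi_k=t_k\prod_i\xi_i^{k_i}$. Because $A_{kl}$ vanishes unless $\abs{k-l}_\infty\le1$, the left side of (\ref{eq:ims}) equals $\EE\langle At^\xi,t^\xi\rangle$. The random variable $\langle At^\xi,t^\xi\rangle$ is nonnegative. It equals $\langle At,t\rangle$ when all the signs are positive, which has probability $(\frac{1+c}{2})^d=\cos^{2d}\frac{\pi}{2n+2}$.
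\end{proof}

The inequality $L_n\le L$ is immediate. For the other one, fix $f\ne\tilde f$ and put $v=\tilde f-f$. By continuity of $\Phi$ we may assume that the set $S$ of indices $k$ with $v\one_{C_k}\ne0$ is finite. Let $\nu_k=\norm{v\one_{C_k}}$ and $u_k=v\one_{C_k}/\nu_k$. The $u_k$ are orthonormal. On the box $\prod_{k\in S}[0,\nu_k]$ define
\[ F(t)=\Phi\Big(f+\sum_{k\in S}t_ku_k\Big)-\Phi(f). \]
If $f$ and $\tilde f$ take values in $[0,1]^a$, so do all these inputs.

A Lipschitz map from a box in a Euclidean space to a Hilbert space is differentiable almost everywhere \cite[Chapter 6]{BL}. Its Lipschitz constant is at most the essential supremum of the norm of its derivative, as one sees by pairing it with unit vectors. At an interior point where $F$ is differentiable, let $A_{kl}=\langle\partial_kF,\partial_lF\rangle$, extended by zero outside $S\times S$.

The vector $\partial_kF$ lies in the output blocks indexed by $k-\{0,1\}^d$. Hence $A_{kl}=0$ for $\abs{k-l}_\infty\ge2$. If $z\in\RR^S$ is supported in a translate of $\{1,\dots,n\}^d$, then
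\[ \langle Az,z\rangle=\lim_{h\to0}h^{-2}\norm{F(t+hz)-F(t)}^2\le L_n\norm{z}^2 . \]
Lemma \ref{lem:matrix} gives $\norm{DF}^2\le L_n\cos^{-2d}\frac{\pi}{2n+2}$ almost everywhere. Comparing the corners $0$ and $(\nu_k)$ of the box, which are at distance $\norm{v}$, proves (\ref{eq:window}). \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Take $n=\lceil4\sqrt{d/\epsilon}\,\rceil$. Since $\tan x\le4x/\pi$ on $[0,\pi/4]$,
\[ \cos^{-2d}\frac{\pi}{2n+2}\le\Big(1+\frac{4}{(n+1)^2}\Big)^d\le e^{\epsilon/4}\le1+\frac\epsilon3 . \]
Therefore
\begin{equation}\label{eq:reduce}
L_n\le L\le(1+\epsilon/3)L_n .
\end{equation}
All blocks are computed by the same map $\varphi$, so it suffices to consider the window indexed by $\{1,\dots,n\}^d$. A perturbation in it affects only the blocks $k\in\{0,\dots,n\}^d$, and these depend only on the cells indexed by $\{0,\dots,n+1\}^d$. Thus $L_n$ is the optimal bound, with respect to the window variables, of the map
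\[ F(f)=\big(\varphi(f_k)\big)_{k\in\{0,\dots,n\}^d} \]
of $q=ar^d(n+2)^d=O(\epsilon^{-d/2})$ real variables.

\subsection{Piecewise linear networks}

We list the linear regions of $F$ layer by layer, a standard procedure (see \cite[Section 3]{FGHS}). Suppose that all earlier layers are affine on an open polyhedron. We subdivide it in three rounds: by comparing the argument of each nonlinearity with its breakpoints, by the signs of the resulting values, and by pairwise comparison of their absolute values. On each final piece the current layer is affine too.

After constant functions are discarded, each round cuts a polyhedron by $H\le(sq)^{O(1)}$ hyperplanes, and so into at most $(H+1)^q$ nonempty open pieces. These are found by inserting one hyperplane at a time and testing both sides by linear programming. All coefficients have bit length polynomial in $sq$. In time $(sq)^{O(Mq)}$ we obtain open polyhedra that cover $\RR^q$ outside finitely many hyperplanes, together with the Jacobian of $F$ on each.

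For a polyhedron $\Omega$ in the list, let $J_\Omega$ consist of the columns of this Jacobian that belong to the window. Then
\[ L_n=\max_\Omega\norm{J_\Omega}^2 . \]
Indeed, small perturbations inside $\Omega$ show that $L_n\ge\norm{J_\Omega}^2$. Conversely, a segment that starts outside all the hyperplanes meets each at most once. If it moves only window variables, integrating along it gives the opposite inequality for its endpoints. Other segments follow by continuity.

The largest eigenvalue of $J_\Omega^tJ_\Omega$ lies between its trace divided by $q$ and its trace. Bisection with exact tests of positive semidefiniteness therefore gives a rational $\lambda$ with $L_n\le\lambda\le(1+\epsilon/3)L_n$, at polynomial cost per polyhedron. Put $U=(1+\epsilon/3)\lambda$. Part (i) follows from (\ref{eq:reduce}) and $(1+\epsilon/3)^2\le1+\epsilon$.

\subsection{Smooth networks}

Here we optimize over the input and the singular vector together, which makes the objective a sum of local terms. Since $F$ is $C^1$ on the cube $[0,1]^q$, the number $L_n$ is the maximum of
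\[ H(f,v)=\sum_{k\in\{0,\dots,n\}^d}\norm{D\varphi(f_k)v_k}^2 \]
over $f\in[0,1]^q$ and over $v$ supported in the window with $\norm{v}\le1$. Round all coordinates of $f$ and $v$ toward zero to multiples of $\delta$. This preserves the constraints and changes $H$ by at most $C\kappa^2n^d\delta$, where $C$ depends only on $a$, $r$ and $d$. Choose an integer $1/\delta=O(\kappa^3n^d)$, at least $2$, for which this is at most $1/(2\kappa)$. The maximum $H_*$ over the grid satisfies $H_*\le L_n\le H_*+1/(2\kappa)$.

To compute $H_*$, visit the cells in lexicographic order. Cells that occur in the same term of $H$ are at most $2(n+2)^{d-1}$ places apart. A state records the grid values of $(f,v)$ on the last $2(n+2)^{d-1}$ cells, together with the energy of $v$ on all visited cells, which is a multiple of $\delta^2$ in $[0,1]$. For each state we store the largest sum of the completed terms. The remaining terms and the energy constraint depend on the past only through the state, so the table can be updated by trying all values on the next cell.

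There are $(1/\delta)^{O(n^{d-1})}$ states. As the depth is fixed, $D\varphi$ can be evaluated exactly at a grid point in polynomial time. By (\ref{eq:reduce}), the number $U=(1+\epsilon)(H_*+1/(2\kappa))$ proves (ii). \qed

\section{Proof of Theorem \ref{thm:eth}}\label{app:eth}

We treat both cases together. Put $\ell=d$ in the ReLU case and $\ell=d-1$ in the smooth case. Given a formula with $m$ clauses, we construct a network and an integer $N$ with $N^\ell\le m(\log m)^{O(1)}$. The network will have $L\ge1$ if the formula is satisfiable, and $L\le1-\Omega(N^{-2})$ otherwise. Constants may depend on $d$. Write
\[ P=\{0,\dots,N-1\}^\ell,\qquad Q=\{0,\dots,N-1\}^d . \]
A \emph{line} of a discrete cube is a maximal segment in it parallel to a coordinate axis.

\subsection{Placing a formula on a grid}

We use the following published result (\cite{Dinur}, building on \cite{BS}, combined with the linear-size reduction of \cite{PY}). There are constants $\gamma_0>0$ and $B$, and a polynomial-time transformation of 3-CNF formulas, with these properties. A formula with $m$ clauses is sent to one with $m'\le m(\log m)^{O(1)}$ clauses of three literals, in which each variable occurs at most $B$ times. Satisfiable formulas remain satisfiable. If the original formula is unsatisfiable, every assignment violates at least $\gamma_0m'$ of the new clauses.

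Let $N=\lceil(3m')^{1/\ell}\rceil\ge2$, and place the $3m'$ occurrences of variables at distinct points of $P$. Let $\pi_1$ permute the occurrences of each variable cyclically, let $\pi_2$ permute the occurrences in each clause cyclically, and let $\pi_3=\pi_2^2$. Unused points are fixed. A function $b:P\to\{0,1\}$ \emph{passes} at a used point $p$ if $b(p)=b(\pi_1p)$ and the values $b(p),b(\pi_2p),b(\pi_3p)$ satisfy the clause containing $p$. It passes at every unused point. In either case the condition has the form
\[ \big(b(p),b(\pi_1p),b(\pi_2p),b(\pi_3p)\big)\in Z_p\subset\{0,1\}^4 . \]

\begin{lemma}\label{lem:gap}
If the formula is satisfiable, some $b$ passes everywhere. Otherwise every $b$ fails on at least a fraction $\gamma_1$ of $P$, where $\gamma_1>0$ is a constant.
\end{lemma}

\begin{proof}
The first assertion is clear. Suppose that $b$ fails at $k$ points, and give each variable the value of $b$ at one of its occurrences. At most $k$ variables have occurrences with different values, and they appear in at most $Bk$ clauses. Every other violated clause contains a failing point. Hence $(B+1)k\ge\gamma_0m'$ in the unsatisfiable case, while $N^\ell\le3\cdot2^\ell m'$.
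\end{proof}

The next lemma is a classical routing result \cite{BA}; we include its proof.

\begin{lemma}\label{lem:route}
Every permutation $\pi$ of $P$ is a composition of $2\ell-1$ permutations, each of which changes only one coordinate. These coordinates are $\ell,\dots,2,1,2,\dots,\ell$, and the factors can be found in polynomial time.
\end{lemma}

\begin{proof}
The case $\ell=1$ is trivial. Let $p'$ denote $p$ without its last coordinate. The bipartite multigraph with one edge from $p'$ to $(\pi p)'$ for each $p\in P$ is $N$-regular. Repeated removal of perfect matchings gives a proper edge coloring $c:P\to\{0,\dots,N-1\}$. Each of the three steps
\[ p\mapsto(p',c(p))\mapsto((\pi p)',c(p))\mapsto\pi p \]
is then a permutation of $P$. The outer steps change only the last coordinate. Apply induction to the middle step, in all slices simultaneously.
\end{proof}

Write $\pi_j=\rho_{j,1}\circ\dots\circ\rho_{j,2\ell-1}$ accordingly. For $\tau=(j,t)$, let $i(\tau)$ be the coordinate changed by $\rho_\tau$, and put $\tau^-=(j,t-1)$. If $b_{j,0}=b$ and
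\begin{equation}\label{eq:copy}
b_\tau(p)=b_{\tau^-}(\rho_\tau p)
\end{equation}
for all $\tau$ and $p$, then $b_{j,2\ell-1}=b\circ\pi_j$.

\subsection{Local rules}

A \emph{control field} $c$ on $\ZZ^d$ has the following real channels: an address $A(x)\in\RR^d$, bit channels $b(x)$ and $b_\tau(x)$, and accumulators $z_\tau(x)$. We keep the convention $b_{j,0}=b$. For $\alpha\in Q$ and $0\le k<N$ define
\[ W_\alpha(k)=\begin{cases}2^k,&\ell=d,\\ \one[k=\alpha_d],&\ell=d-1.\end{cases} \]
The first choice packs a line of bits into one number. The second spreads these bits along the spare axis.

Let $\alpha\in Q$, and let $p\in P$ consist of its first $\ell$ coordinates. Let $\chi=\chi_{j,0}$ and $\chi_\tau$ be bits with $(\chi,\chi_{1,2\ell-1},\chi_{2,2\ell-1},\chi_{3,2\ell-1})\in Z_p$. To each such choice we attach a \emph{rule}, the following system of affine equations at a site $x$:
\begin{enumerate}
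\item[(a)] $A(x)=\alpha$, and $A(x+e_i)=(\alpha+e_i)\bmod N$ for $1\le i\le d$, with representatives in $Q$.
\item[(b)] The bit channels at $x$ equal $\chi$ and $\chi_\tau$. If $\ell=d-1$, so do the bit channels at $x+e_d$.
\item[(c)] For each $\tau$, with $i=i(\tau)$,
\begin{equation}\label{eq:acc}
\one[\alpha_i<N-1]\,z_\tau(x+e_i)-\one[\alpha_i>0]\,z_\tau(x)=W_\alpha\big((\rho_\tau p)_i\big)\chi_\tau-W_\alpha(p_i)\chi_{\tau^-} .
\end{equation}
\end{enumerate}
There are $O(N^d)$ rules, each with $O(1)$ scalar equations. A site is \emph{exact} if some rule holds there. It is \emph{good} if all scalar equations of some rule hold there with error less than $1/(2N)$, and \emph{bad} otherwise. At a good site the rule is unique, because it is recovered by rounding the address and the bits.

\begin{lemma}\label{lem:lines}
If the formula is satisfiable, some control field is exact everywhere; for $\ell=d-1$ its values lie in $[-N,N]$. There is a constant $\beta\in(0,1)$, the reciprocal of an integer, with the following property. If the formula is unsatisfiable, then for every control field and every cube $R$ with $2N$ sites per side, there is a direction in which more than a fraction $\beta$ of the lines of $R$ contain a bad site.
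\end{lemma}

\begin{proof}
Suppose that $b$ passes everywhere, and define $b_\tau$ by (\ref{eq:copy}). Give the site $\alpha\in Q$ the address $\alpha$ and the bits $b(p)$, $b_\tau(p)$. The right side of (\ref{eq:acc}) sums to zero on each line of $Q$ in direction $i(\tau)$, because $\rho_\tau$ permutes the corresponding line of $P$. Let $z_\tau(\alpha)$ be its sum over the points that precede $\alpha$ on the line. For $\ell=d-1$ this sum lies in $\{-1,0,1\}$. The $N$-periodic extension is exact everywhere.

For the second assertion, call a line \emph{clean} if it has no bad site. Suppose that in every direction at most a fraction $\beta$ of the lines of $R$ are not clean. We construct a function on $P$ that passes at most points.

\emph{Aligning the addresses.} Round $A(x)$ to a nearest point of $\ZZ^d$, subtract $x$, and reduce modulo $N$. Call the result the offset $o(x)$. By (a), it is constant on clean lines. Join two independent uniform points $x,x'\in R$ by changing one coordinate at a time. Each of the $d$ lines used is uniformly distributed among the lines of its direction, so $\PP\{o(x)\ne o(x')\}\le d\beta$. Hence some offset $o_*$ is taken on all but a fraction $d\beta$ of $R$.

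The cube $R$ contains a cube $x_0+Q$ with $x_0\equiv-o_*\pmod N$, which we identify with $Q$. Call a line of $Q$ \emph{sound} if its extension to $R$ is clean and has offset $o_*$. At each point $\alpha$ of a sound line, the rule that applies has address $\alpha$. In each direction, clean lines with another offset form at most a fraction $d\beta$ of the lines of $R$. The fraction of unsound lines of $Q$ in each direction is therefore at most
\[ \beta'=(d+1)2^{d-1}\beta . \]

\emph{Reading the bits.} Round all bit channels on $Q$ to $\{0,1\}$. Sum (\ref{eq:acc}) along a sound line in direction $i=i(\tau)$. The left sides cancel, the errors total less than $1/2$, and the right sides are integers. Hence the right sides sum to zero.

If $\ell=d$, this says that
\[ \sum_p2^{(\rho_\tau p)_i}b_\tau(p)=\sum_p2^{p_i}b_{\tau^-}(p)=\sum_p2^{(\rho_\tau p)_i}b_{\tau^-}(\rho_\tau p), \]
with $p$ running over the line. By uniqueness of binary expansions, (\ref{eq:copy}) holds on the whole line.

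If $\ell=d-1$, define $b(p)$ and $b_\tau(p)$ to be the rounded values at $(p,0)$. By (b), rounded values are constant on sound lines in direction $d$. Given $p$, put $k=(\rho_\tau p)_i$. If the line through $(p,k)$ in direction $i$ is sound, the vanishing sum reads $b_\tau(p,k)=b_{\tau^-}(\rho_\tau p,k)$. Thus (\ref{eq:copy}) holds at $p$ if this line and the two lines in direction $d$ over $p$ and $\rho_\tau p$ are sound. Each of these three lines depends injectively on $p$.

In both cases, for each $\tau$, (\ref{eq:copy}) fails on at most a fraction $3\beta'$ of $P$. Since the $\rho_\tau$ are bijections, $b_{j,2\ell-1}=b\circ\pi_j$ outside a fraction $3(2\ell-1)\beta'$. By the definition of the rules, $(b,b_{1,2\ell-1},b_{2,2\ell-1},b_{3,2\ell-1})(p)\in Z_p$ outside a fraction $\beta'$, as the sound lines in direction $d$ show. So $b$ fails on at most a fraction $(9(2\ell-1)+1)\beta'\le18d\beta'$ of $P$. Choosing $\beta$ with $18d\beta'<\gamma_1$ contradicts Lemma \ref{lem:gap}.
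\end{proof}

\subsection{From bad lines to a spectral gap}

Let $Gy(x)=2^{-d}\sum_{e\in\{0,1\}^d}y(x+e)$, so that $\norm{G}=1$. Put $\Delta=\beta/(64dN^2)$.

\begin{lemma}\label{lem:poincare}
Suppose that the formula is unsatisfiable. If $y\in\ell^2(\ZZ^d)$ vanishes at the bad sites of some control field, then $\norm{Gy}^2\le(1-\Delta)\norm{y}^2$.
\end{lemma}

\begin{proof}
Let $R$ be a cube with $2N$ sites per side. Let $\bar y$ be the mean of $y$ on $R$, and let $g^2$ be the sum of $(y(x)-y(x'))^2$ over the lattice edges in $R$. The Laplacian of this grid graph has spectral gap $4\sin^2\frac{\pi}{4N}\ge N^{-2}$, so $\norm{y-\bar y}_{\ell^2(R)}\le Ng$.

By Lemma \ref{lem:lines}, there is a union $V$ of parallel lines, each containing a zero of $y$, with $\abs{V}\ge\beta\abs{R}$. The Cauchy--Schwarz inequality along each line gives $\norm{y}_{\ell^2(V)}\le2Ng$. Thus $\abs{\bar y}\abs{V}^{1/2}\le3Ng$, and
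\[ \norm{y}_{\ell^2(R)}\le Ng+3N\beta^{-1/2}g\le4N\beta^{-1/2}g . \]
Square this and sum over a tiling of $\ZZ^d$ by such cubes. We get $\norm{\nabla y}^2\ge\beta\norm{y}^2/(16N^2)$, where $\nabla$ is the discrete gradient. Finally,
\[ 1-\prod_i\cos^2(\pi\omega_i)\ge\frac1d\sum_i\sin^2(\pi\omega_i), \]
so Plancherel's theorem gives $\norm{y}^2-\norm{Gy}^2\ge\norm{\nabla y}^2/(4d)\ge\Delta\norm{y}^2$.
\end{proof}

\subsection{The network}

The input is a control field $c$ together with one more channel $u$. This makes $d+2+6(2\ell-1)\le13d$ channels. In the smooth case, the control channels are obtained from inputs in $[0,1]$ by an affine map onto $[-N,N]$.

Let $E_{jk}(x)$ be the difference of the two sides of the $k$-th equation of the $j$-th rule at $x$, multiplied by $2N$. Put $\psi(t)=((1-t^2)_+)^2$, and let $\eta>0$ be chosen below. In the ReLU case define
\[ \theta(x)=\sum_j\Big(1-\sum_k\abs{E_{jk}(x)}\Big)_+,\qquad y(x)=\min\{u(x)_+,\eta\theta(x)\} . \]
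In the smooth case define
\[ \theta(x)=\sum_j\prod_k\psi(E_{jk}(x)),\qquad y(x)=\theta(x)\,\zeta\big(u(x)-\tfrac12\big),\qquad\zeta(t)=t\,\psi(t/\eta). \]
We have $\abs{\zeta}\le\eta$. Moreover $\zeta'(\eta t)=(1-t^2)(1-5t^2)$ for $\abs{t}\le1$, so $\abs{\zeta'}\le1=\zeta'(0)$. In both cases at most one term of $\theta(x)$ is nonzero. Hence $0\le\theta\le1$, with $\theta=0$ at bad sites and $\theta=1$ at exact sites.

The output is $\Phi(c,u)=Gy$, which has range $2$. The identities $\abs{t}=t_++(-t)_+$ and $\min\{t,t'\}=t-(t-t')_+$ realize the first network with three ReLU layers and an output layer. The second has two layers of products and an output layer.

Summing the absolute values of the coefficients of all the $E_{jk}$, and multiplying by a constant, gives an integer $\Lambda$ that bounds the $\ell^2$ Lipschitz constant of $\theta$ as a function of the input. Here $\Lambda\le2^NN^{O(1)}$ in the ReLU case and $\Lambda\le N^{O(1)}$ in the smooth case. Take $\eta=\Delta/(6\Lambda)$. Both networks have size $N^{O(1)}$ and are constructed in polynomial time. The functions $\psi'$ and $\eta\zeta'$ have bounded Lipschitz constants, so the second network is $\kappa$-smooth for an explicit $\kappa=N^{O(1)}$. We take $\kappa\ge4/\Delta$.

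\emph{Satisfiable formulas.} Let $v$ be finitely supported. Use the exact control field on a large cube containing the support of $v$ and its neighbors. On this cube set $u=\eta/2$ in the ReLU case and $u=1/2$ in the smooth case, and let the input vanish elsewhere. The derivative of $\Phi$ with respect to $u$ in the direction $v$ is $Gv$. Therefore $L\ge\norm{G}^2=1$.

\emph{Unsatisfiable formulas.} By continuity, it suffices to bound the Jacobian almost everywhere when finitely many input coordinates vary and the others are frozen. Denote a directional derivative by a dot. At almost every point,
\[ \dot y(x)=t(x)\dot u(x)+t'(x)\dot\theta(x),\qquad\abs{t(x)}\le1,\quad\abs{t'(x)}\le\eta, \]
where $t(x)=0$ at bad sites. In the smooth case this is the product rule. In the ReLU case, $y(x)$ agrees locally with $0$, $u(x)$ or $\eta\theta(x)$. If it agrees locally with a varying $u(x)$, then $u(x)>0$, and so $\theta(x)>0$.

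Lemma \ref{lem:poincare} applies to $t\dot u$ and gives
\[ L\le\big(\sqrt{1-\Delta}+\eta\Lambda\big)^2\le1-\Delta+\frac\Delta3+\frac{\Delta^2}{36}\le1-\frac\Delta2 . \]

Now take $\epsilon=\Delta/4=\Theta(N^{-2})$. A number $U$ as in Theorem \ref{thm:main} is at least $1$ for a satisfiable formula. For an unsatisfiable one, it is at most $(1+\Delta/4)(1-\Delta/2)+\Delta/4<1$. Thus $U$ decides satisfiability. If the exponent $\ell/2$ could be replaced by $\gamma$ with $0\le\gamma<\ell/2$, computing $U$ would take time $2^{O(N^{2\gamma}\log N)}$. Since $N^\ell\le m(\log m)^{O(1)}$, this is $2^{o(m)}$, contrary to ETH. \qed

\section{Proof of Proposition \ref{prop:tails}}\label{app:tails}

Only the second inequality needs proof. A \emph{linearized network} is the operator $J$ obtained from (\ref{eq:net}) by replacing each $\mu_m$ with multiplication by a measurable matrix function of norm at most $\lambda_m$. These operators have norms at most some $B<\infty$.

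Let $E_\xi$ be multiplication by $e^{2\pi i\xi\cdot x}$. After complexification, $J_\xi=E_{-\xi}JE_\xi$ is the same linearized network with every $\hat T$ replaced by $\hat T(\cdot+\xi)$. By (\ref{eq:moments}) and the product rule, the derivative of $t\mapsto J_{t\xi}$ is Lipschitz with constant $4\pi^2\abs{\xi}^2K$. Hence
\begin{equation}\label{eq:second}
\norm{J-\tfrac12(J_\xi+J_{-\xi})}\le2\pi^2\abs{\xi}^2K .
\end{equation}

Let $w(x)=\prod_i\sqrt{2/R}\,\sin(\pi x_i/R)$ on $[0,R]^d$ and $w=0$ elsewhere, and put $w_y=w(\cdot-y)$. Then $\abs{\hat w}^2$ is an even probability density, and $\int4\pi^2\abs{\xi}^2\abs{\hat w(\xi)}^2d\xi=\norm{\nabla w}^2=\pi^2d/R^2$. Plancherel's theorem in the variable $y$ gives
\[ \int\langle J(w_yv),w_yz\rangle\,dy=\int\langle J_\xi v,z\rangle\abs{\hat w(\xi)}^2d\xi . \]
By (\ref{eq:second}), this differs from $\langle Jv,z\rangle$ by at most $\eta\norm{v}\norm{z}$, where $\eta=\pi^2dK/(2R^2)$. That estimate is preserved under averaging in $J$. Since $\int\norm{w_yz}^2dy=\norm{z}^2$, every average $J$ of linearized networks satisfies
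\begin{equation}\label{eq:lin}
\norm{Jv}\le\Big(\int\norm{J(w_yv)}^2dy\Big)^{1/2}+\eta\norm{v} .
\end{equation}

It remains to pass to $\Phi$. Fix $f$, a compactly supported $v$, and $\delta>0$. The map $y\mapsto w_yv$ is continuous and compactly supported. Approximate it within $\delta$ in $L^2(dy;L^2)$ by a step function $y\mapsto v_y$ with finitely many values, each supported in a cube of side $R$. Let $X$ be the span of $v$ and these values. Put $F(z)=\Phi(f+z)$ for $z\in X$, and let $\psi$ be a smooth compactly supported probability density on $X$.

Mollify each $\mu_m$ at scale $\tau$ and subtract the value at zero. This gives $\lambda_m$-Lipschitz smooth maps with $\abs{\mu_m^\tau(t)-\mu_m(t)}\le2\lambda_m\min\{\abs{t},\tau\}$. By dominated convergence, the resulting networks $\Phi^\tau$ converge pointwise to $\Phi$. They are uniformly Lipschitz, and their G\^ateaux derivatives are linearized networks. So (\ref{eq:lin}) holds for
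\[ J^\tau=\int_0^1\!\!\int_XD\Phi^\tau(f+tv-z')\,\psi(z')\,dz'\,dt . \]
For $z\in X$, moving the derivative onto $\psi$ shows that
\[ J^\tau z\longrightarrow\int_0^1\partial_z(F*\psi)(tv)\,dt\qquad\text{as }\tau\to0 . \]
For $z=v$ the limit is $(F*\psi)(v)-(F*\psi)(0)$. For $z=v_y$ its norm is at most $\sqrt{L(R)}\norm{v_y}$, by the definition of $L(R)$. Therefore
\[ \norm{(F*\psi)(v)-(F*\psi)(0)}\le\sqrt{L(R)}\,(\norm{v}+\delta)+B\delta+\eta\norm{v} . \]
Shrink the support of $\psi$ to the origin, and then let $\delta\to0$. We obtain $\norm{\Phi(f+v)-\Phi(f)}\le(\sqrt{L(R)}+\eta)\norm{v}$. Compactly supported functions are dense, which completes the proof. \qed

\end{document}
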